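# An Exponential Lower Bound for Structure Preserving Transformations in Quantum Hamiltonian Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The similarity transformation test of Hamiltonian identifiability requires a minimal system. Wang *et al.* proposed Structure Preserving Transformations (SPT) to reduce a non-minimal system while retaining part of its structure. We determine the cost of retaining two basic properties of the system matrix: antisymmetry and linear dependence on the unknown parameters. For Fendley's spin chain with $M$ couplings and a single-qubit probe, either property alone can be kept with $O(M)$ states. We prove that the smallest model that keeps both, has constant unit input and output vectors, and reproduces the probe signal exactly for all couplings has dimension $\Theta(\mu^M)$, where $\mu\approx1.3247$. Longer-range chains show that a general upper bound is optimal up to a constant factor in the exponent. We further prove that a linear antisymmetric matrix needs dimension $2^{\Omega(M)}$ merely for its spectral radius to match the highest frequency of the signal, for all couplings, to relative error $(14M)^{-7}$. For any fixed relative error in this frequency, dimension $O(M)$ suffices.

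**Index Terms**—Quantum system; Hamiltonian identifiability; structure preserving transformation; model reduction; lower bound.

## I. INTRODUCTION

A probe experiment on a closed quantum system can be written as a linear system whose matrix contains the unknown Hamiltonian parameters [1], [2]. Wang *et al.* [3] used this description to prove identifiability results for spin chains of every length by the Similarity Transformation Approach (STA). Their proofs rely on the visible structure of the system matrix, which is antisymmetric and has the parameters as its entries.

STA applies to the minimal subsystem, and a Kalman decomposition may hide this structure. The Structure Preserving Transformation (SPT) method [3, Sec. III-C] therefore applies a second transformation to recover some of it. In [3, Sec. VI-A], SPT retains the input vector, the output vector and one entry of the system matrix. One may ask how much more can be retained. Can the reduced matrix always be antisymmetric and linear in the parameters, if a moderate number of redundant states is allowed? In this paper we show that exponentially many redundant states can be necessary.

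Our example is Fendley's chain of "free fermions in disguise" [4], together with its longer-range versions [5]. Its spectrum is determined by an independence polynomial [4], [6], and its boundary autocorrelation was computed in [7]. It has no term-by-term Jordan–Wigner mapping [6], [8], although parameter-dependent circuits reduce it to an ordinary free-fermion chain [9]. Expansions of its operators over induced paths appear in [10]. The path trees that give our upper bound go back to Godsil [11] and were extended to independence polynomials in [12], [13]. To our knowledge, no earlier work excludes a polynomial-size antisymmetric model of this chain with entries linear in the couplings.

Our result on the highest frequency is related to the size of linear matrix inequalities (LMIs). Raghavendra *et al.* [14] proved exponential size bounds for non-explicit hyperbolicity cones, allowing exponentially small error. Oliveira [15] obtained conditional bounds for explicit cones, and a cone with no finite LMI was recently constructed [16]. Our bound concerns a specific local Hamiltonian and tolerates inverse-polynomial error. Its proof adapts the information-theoretic method for set disjointness [17], [18] and an entropy argument of Nayak [19].

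This paper makes three contributions.

- We determine the smallest dimension of an exact structure preserving model of Fendley's chain up to a constant factor. It is exponential, although the minimal subsystem has linear dimension.
- For longer-range chains with $M$ parameters and minimal dimension at most $d$, we show that this dimension is $(M/d)^{\Theta(d)}$. This matches a general upper bound up to a constant factor in the exponent.
- Without any assumption on the input and output vectors, we prove an exponential bound for linear antisymmetric matrices whose spectral radius matches the highest frequency to relative error $(14M)^{-7}$.

Sec. II formulates the problem. Sec. III computes the transfer function and gives small models with part of the structure. Secs. IV and V prove the lower bounds, and Sec. VI concludes.

*Notation:* $\mathrm i=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. $G\succeq0$ means that $G$ is positive semidefinite. $X_j$ and $Z_j$ are Pauli matrices on qubit $j$. Logarithms have base 2.

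## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Structure preserving models

Let the Hamiltonian be linear in $\theta\in\mathbb R^M$. The expectations of the Pauli strings in the accessible set obey [1], [3]

$$\dot{\mathbf x}=A(\theta)\mathbf x,\qquad \mathbf x(0)=B,\qquad y=C\mathbf x. \tag{1}$$

The transfer function is $T(s,\theta)=C(sI-A(\theta))^{-1}B$. If one qubit is prepared and measured along Pauli axes and the others are maximally mixed, then $B$ and $C^T$ are coordinate vectors.

**Definition 1:** A *model* of $T$ is a real triple $(A(\theta),B,C)$, with constant unit vectors $B$ and $C^T$, whose transfer function equals $T$ for every $\theta$. It is *structure preserving* if

- **(S1)** $A(\theta)$ is antisymmetric, and
- **(S2)** $A(\theta)$ is linear in $\theta$.

The physical system (1) is structure preserving. A model need not be sparse, and it need not be obtained from (1) by a transformation. A lower bound for models therefore applies to every reduction method that retains these properties.

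**Problem 1:** How much larger than the minimal subsystem must a structure preserving model be?

### B. The spin chain

Fix integers $M\ge r\ge2$. On qubits $0,\dots,M$, let

$$H=\frac12\sum_{j=1}^M\theta_jh_j,\qquad h_j=Z_{j-r}\cdots Z_{j-1}X_j\quad(0\le j\le M), \tag{2}$$

where factors with negative indices are omitted. Fendley's chain is the case $r=2$. We call $j$ and $l$ *neighbors* if $0<|j-l|\le r$. The operators $h_j$ and $h_l$ anticommute for neighbors and commute otherwise.

The probe is qubit 0. The initial state is $(I+X_0)/2^{M+1}$, and the observable is $h_0=X_0$. We write $\nu_r(M)$ for the smallest dimension of a structure preserving model of this experiment.

## III. MODELS WITH PART OF THE STRUCTURE

### A. The transfer function

Set $\theta_j=0$ and $Q_j=1$ for $j>M$, and define

$$Q_j(\theta)=Q_{j+1}(\theta)-\theta_j^2Q_{j+r+1}(\theta). \tag{3}$$

Equivalently, $Q_j=\sum_S\prod_{l\in S}(-\theta_l^2)$, where $S$ ranges over the subsets of $\{j,\dots,M\}$ containing no two neighbors.

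A *path* is an increasing sequence $P=(0=j_0,j_1,\dots,j_m)$, with $j_m\le M$, in which two entries are neighbors exactly when they are consecutive. Thus each step is at most $r$, and two successive steps sum to more than $r$.

The paths form a tree with root $(0)$. The parent $P^-$ of $P$ is obtained by deleting its last entry $e(P)$. Put $f(P)=e(P^-)+r+1$, with $f=1$ at the root. Then $e(P)<f(P)\le e(P)+r$. The children $Pj$ of $P$ are obtained by appending an index $j\le M$ with $f(P)\le j\le e(P)+r$. Summing (3) gives

$$Q_{f(P)}=Q_{e(P)+r+1}-\sum_{j=f(P)}^{e(P)+r}\theta_j^2Q_{j+r+1}. \tag{4}$$

Let $J(\theta)$ be the symmetric adjacency matrix of the tree, with weight $\theta_{e(P)}$ between $P^-$ and $P$. Let $N_r(m)$ count the paths with $e(P)\le m$.

The following lemma is essentially known [4], [7], [10], [12]. Appendix A gives a direct proof.

**Lemma 1:** The transfer function of the chain is $T(s,\theta)=s^{-1}F(\mathrm i\theta/s)$, where

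$$F(\theta)=\frac{Q_{r+1}(\theta)}{Q_1(\theta)}=\big[(I-J(\theta))^{-1}\big]_{(0),(0)}. \tag{5}$$

Since $Q_1$ has degree $2\lceil M/(r+1)\rceil$, the minimal subsystem has dimension at most

$$d=2\lceil M/(r+1)\rceil+1. \tag{6}$$

### B. Retaining one property

**Theorem 1:** The chain has a model of dimension $d$ satisfying (S1), and a model of dimension $2M-r+1$ satisfying (S2).

*Proof:* In (1), $A$ is antisymmetric and $C=B^T$. Its restriction to the controllable subspace is therefore observable, and has dimension at most $d$. For each $\theta$, choose an orthonormal basis of this subspace beginning with $B$, and pad with zeros. This gives the first model.

For the second, take states $u$, $x_j$ $(1\le j\le M)$ and $z_l$ $(r<l\le M)$, with

$$\dot u=-\sum_{j=1}^r\theta_jx_j,\qquad \dot x_j=\theta_j\Big(u-\sum_{l=r+1}^{\min(j+r,M)}z_l\Big),\qquad \dot z_l=\theta_lx_l.$$

Initially $u=1$ and the other states vanish. The output is $u$. Put $q_j=Q_j(\mathrm i\theta/s)/Q_1(\mathrm i\theta/s)$. By (3), the Laplace transforms of $u$, $x_j$ and $z_l$ are $q_{r+1}/s$, $\theta_jq_{j+r+1}/s^2$ and $(q_l-q_{l+1})/s$. The first of these is $T$. ∎

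## IV. MODELS WITH THE FULL STRUCTURE

### A. The smallest dimension

**Theorem 2:** For $M\ge r\ge2$,

$$N_r(M-r)\le\nu_r(M)\le N_r(M). \tag{7}$$

The lower bound remains valid if (S2) is weakened to differentiability of $A(\theta)$ at $\theta=0$. In particular, $\nu_2(M)=\Theta(\mu^M)$, where $\mu\approx1.3247$ is the real root of $\mu^3=\mu+1$.

*Proof:* For the upper bound, conjugate $\mathrm iJ(\theta)$ by the diagonal matrix whose entry at a path of $m$ steps is $(-\mathrm i)^m$. The result is real, antisymmetric and linear in $\theta$. With input and output at the root, it is a model by Lemma 1.

For the lower bound, we find $N_r(M-r)$ orthonormal vectors in the complexified state space of an arbitrary model.

*1) Reduction to a linear model:* Since $CB=y(0)=1$ and both vectors have unit length, $C=B^T$. Write $A(\theta)=A_0+A'(\theta)+o(\|\theta\|)$ with $A'$ linear. At $\theta=0$ we have $y\equiv1$. Hence $e^{A_0t}B=B$ and $A_0B=0$.

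For $s,\varepsilon>0$, Lemma 1 gives

$$T(s,\theta)=\varepsilon T(\varepsilon s,\varepsilon\theta)=B^T\big(sI-\varepsilon^{-1}A_0-A'(\theta)-o(1)\big)^{-1}B.$$

Partition this matrix according to $\ker A_0$ and its orthogonal complement. As $\varepsilon\to0$, the second diagonal block has inverse $O(\varepsilon)$, and the off-diagonal blocks stay bounded. By the Schur complement formula, the compression of $A'$ to $\ker A_0$ is a structure preserving model. We may therefore assume (S2).

Write $-\mathrm iA(\theta)=K(\theta)=\sum_j\theta_jK_j$, with $K_j$ Hermitian. Then $\langle B,(I-K(\theta))^{-1}B\rangle=F(\theta)$.

*2) Vectors attached to paths:* Define $v_{(0)}=B$ and $v_{Pj}=K_jv_P$. We claim that, for all small $\theta$ supported on indices at least $f(P)$,

$$\langle v_P,(I-K(\theta))^{-1}v_P\rangle=\frac{Q_{e(P)+r+1}(\theta)}{Q_{f(P)}(\theta)}. \tag{8}$$

This holds at the root. Assume it for $P$, and write $e=e(P)$.

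Let $\theta'$ be supported on indices greater than $e+r$. By (4), the right side of (8) equals 1 at $\theta'$. The constant and quadratic terms give

$$\|v_P\|=1,\qquad K_lv_P=0\quad(e+r<l\le M). \tag{9}$$

Thus $R=(I-K(\theta'))^{-1}$ fixes $v_P$.

Now let $Pj$ be a child, and add the coordinate $\theta_j=\lambda$ to $\theta'$. By (4), the right side of (8) becomes

$$\Big(1-\lambda^2\frac{Q_{j+r+1}(\theta')}{Q_{e+r+1}(\theta')}\Big)^{-1}. \tag{10}$$

On the left side, the coefficient of $\lambda^2$ is

$$\langle v_P,RK_jRK_jRv_P\rangle=\langle v_{Pj},Rv_{Pj}\rangle.$$

Since $f(Pj)=e+r+1$, comparison with (10) proves (8) for $Pj$. This completes the induction.

Taking $\theta'=0$ in (10) also gives $\langle v_P,K_j^2v_P\rangle=\langle v_P,K_j^4v_P\rangle=1$. Therefore $\|(K_j^2-I)v_P\|^2=0$, that is,

$$K_j^2v_P=v_P\quad\text{for every child }Pj. \tag{11}$$

*3) Orthogonality:* Let $P\ne P'$ both end at or before $M-r$. If they have the same last entry $j$, then (11) gives

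$$\langle v_P,v_{P'}\rangle=\langle v_{P^-},K_j^2v_{P'^-}\rangle=\langle v_{P^-},v_{P'^-}\rangle.$$

After deleting common last entries, we may thus assume $e(P)<e(P')$. Put $j=e(P')+r\le M$. Then $P'j$ is a child of $P'$, while $j>e(P)+r$. By (11) and (9),

$$\langle v_P,v_{P'}\rangle=\langle K_jv_P,K_jv_{P'}\rangle=0.$$

This proves (7).

*4) Counting for $r=2$:* A path other than $(0)$ and $(0,1)$ begins with the step 2 or with the steps $1,2$. Hence

$$N_2(m)=N_2(m-2)+N_2(m-3)+2,$$

with initial values $1,2,3$ at $m=0,1,2$. It follows that $N_2(m)=\Theta(\mu^m)$. ∎

**Remark 1:** A matrix polynomial in $\theta$ that reproduces $T$ on a nonempty open set of parameters reproduces it everywhere. Hence restricting the couplings to a small box does not reduce the dimension of affine or polynomial antisymmetric models.

Theorem 2 also applies to quadratic fermion Hamiltonians with couplings linear in $\theta$. If one Majorana operator has infinite-temperature autocorrelation $y(t)$ for all $\theta$, there must be at least $N_r(M-r)$ Majorana modes.

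**Remark 2:** The obstruction persists in an identifiable setting. Take $r=2$ and add an experiment that prepares and measures $Z_1$. This operator anticommutes only with $h_1$. Appendix A, with the root labeled $-1$ and the index 0 omitted, gives $F=Q_2/Q_1$ for this experiment.

The two experiments thus determine $q_j(\lambda)=Q_j(\lambda\theta)/Q_1(\lambda\theta)$ for $j=1,2,3$. We have

$$q_{j+1}-q_j=\lambda^2\theta_j^2q_{j+3},\qquad q_{j+3}(0)=1.$$

When no coupling vanishes, this recursion determines every $|\theta_j|$. A structure preserving model of both experiments still obeys the lower bound in (7).

### B. Comparison with the general upper bound

**Theorem 3:** Consider a structure preserving system with $M$ parameters, $C=B^T$, and minimal dimension at most $d$ for every $\theta$. It has a structure preserving model of dimension at most $\binom{M+d-1}{d-1}$.

For the chain with $r\ge3$, $m\ge2$, $M=m(r+1)$ and $d=2m+1$,

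$$\lceil r/2\rceil^{m-1}\le\nu_r(M)\le\binom{M+d-1}{d-1}\le(4r)^{2m}.$$

Thus both $\nu_r(M)$ and the general bound are $(M/d)^{\Theta(d)}$ for these chains.

*Proof:* The controllable subspace is spanned by the vectors $A(\theta)^lB$ with $l<d$. Let $V$ be the span of their coefficients as polynomials in $\theta$. Then

$$\dim V\le\sum_{l<d}\binom{M+l-1}{l}=\binom{M+d-1}{d-1}.$$

The space $V$ contains $A(\theta)^lB$ for every $l$ and $\theta$. Compression to $V$ therefore preserves $T$, (S1) and (S2).

For the chain, any $m-1$ steps chosen from $\{\lfloor r/2\rfloor+1,\dots,r\}$ form a path ending at or before $M-r$. Theorem 2 gives the lower bound. The last inequality follows from $\binom ab\le(3a/b)^b$. ∎

### C. Numerical example

The table evaluates Theorems 1 and 2 for $r=2$. The ratio of the last two columns tends to $\mu^2<1.76$.

| $M$ | (S1) only, sufficient | (S2) only, sufficient | Both, necessary | Both, sufficient |
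|---|---|---|---|---|
| 15 | 11 | 29 | 112 | 198 |
| 30 | 21 | 59 | 7,737 | 13,579 |
| 60 | 41 | 119 | 35,676,947 | 62,608,679 |

## V. PRESERVING ONLY THE HIGHEST FREQUENCY

Theorem 2 uses exact agreement and the normalization of $B$ and $C$. We now drop both requirements and ask instead for approximately the correct spectral radius.

Throughout this section, $r=2$ and $\omega(\theta)=\|J(\theta)\|$. Signs of edge weights on a tree can be removed by a diagonal conjugation. If no coupling vanishes, the Perron–Frobenius theorem then shows that the top eigenvector is nonzero at the root. By Lemma 1, $\omega(\theta)$ is the highest frequency in $y(t)$.

We consider real $n\times n$ matrices satisfying (S1), (S2) and

$$(1-\eta)\,\omega(\theta)\le\|A(\theta)\|\le\omega(\theta)\qquad\text{for all }\theta\in\mathbb R^M. \tag{12}$$

This is what we mean by relative error $\eta$. A two-sided error $\eta/2$ reduces to (12) by rescaling.

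### A. The lower bound

**Theorem 4:** Let $k\ge1$ and $M\ge5k+1$. If $A(\theta)$ satisfies (S1), (S2) and (12) with $\eta\le(70k)^{-7}$, then

$$n\ge2^{k/64}-1.$$

In particular, $\eta\le(14M)^{-7}$ requires $n=2^{\Omega(M)}$.

*Proof:* We divide the chain into $k$ cells, each of which can be crossed by three routes. We show that the state space must carry a fixed amount of information about each route, at one end of the chain or the other.

Write $K(\theta)=-\mathrm iA(\theta)=\sum_j\theta_jK_j$. Its spectrum is symmetric, so its largest eigenvalue is $\|A(\theta)\|$. Set

$$\tau=\frac1{1500k^2},\qquad \delta=3k\tau,\qquad \sigma=1+k\tau^2.$$

Then $k\delta=1/500$ and $\eta\le k\tau^4$.

*1) Positive semidefinite forms:* For $0\le i\le k$, call $p_i=5i+1$ *port* $i$. Cell $j$, for $1\le j\le k$, has four *links*

$$a_j=5j-3,\qquad b_j=5j-2,\qquad b'_j=5j-1,\qquad a'_j=5j.$$

The links $a_j,b_j$ are attached to port $j-1$, and $b'_j,a'_j$ to port $j$. Write $i(g)$ for the port of a link $g$.

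A set $S$ of links is *admissible* if, in each cell, it contains at most one link or exactly the pair $\{a_j,a'_j\}$. Group each port with its attached links in $S$. For admissible $S$, indices in different groups differ by at least 3. We use the following lemma, proved in Appendix B.

**Lemma 2:** Suppose the support of $\theta$ is divided into groups, with indices in different groups differing by at least 3. Then $\omega(\theta)$ is at most the largest Euclidean norm of $\theta$ on a group.

Define

$$D=I-\sum_iK_{p_i},\qquad E_i=D+2K_{p_i}.$$

Both are positive semidefinite by Lemma 2 and (12). For admissible $S$ and all real $\lambda_g$, we also have

$$D+\sum_{g\in S}\big(\lambda_g^2E_{i(g)}-2\lambda_gK_g\big)\succeq0. \tag{13}$$

To see this, let $\Lambda_i$ be the sum of $\lambda_g^2$ over the links of $S$ at port $i$, and let $\Lambda=\sum_i\Lambda_i$. The matrix in (13) equals $(1+\Lambda)I-K(\theta)$, where $\theta_{p_i}=1+\Lambda-2\Lambda_i$ and $\theta_g=2\lambda_g$. Group $i$ has squared norm

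$$(1+\Lambda-2\Lambda_i)^2+4\Lambda_i=(1+\Lambda)^2-4\Lambda_i(\Lambda-\Lambda_i)\le(1+\Lambda)^2.$$

Lemma 2 and (12) now give (13).

Let $G_S$ be the matrix in (13) with every $\lambda_g=\tau$. For a vector or matrix $\Phi$ with $n$ rows, define

$$\|\Phi\|_S^2=\tau^{-2}\operatorname{Tr}(\Phi^\dagger G_S\Phi),\qquad \|\Phi\|_i^2=\operatorname{Tr}(\Phi^\dagger E_i\Phi).$$

These seminorms are invariant under right multiplication by a unitary.

Suppose $g\notin S$ and $S+g=S\cup\{g\}$ is admissible. Varying only $\lambda_g$ in (13) gives a nonnegative quadratic polynomial. Its discriminant yields $|\operatorname{Tr}(\Phi^\dagger K_g\Phi)|\le\tau\|\Phi\|_S\|\Phi\|_{i(g)}$. Therefore

$$\big|\|\Phi\|_S-\|\Phi\|_{i(g)}\big|\le\|\Phi\|_{S+g}\le\|\Phi\|_S+\|\Phi\|_{i(g)}. \tag{14}$$

In particular, suppose $S$ has no link in cell $j$. For $g\in\{a_j,b_j\}$ and $g'\in\{a'_j,b'_j\}$,

$$\big|\|\Phi\|_{j-1}-\|\Phi\|_j\big|\le\|\Phi\|_{S+g}+\|\Phi\|_{S+g'}. \tag{15}$$

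*2) Vectors attached to routes:* Routes 1, 2 and 3 in cell $j$ are, respectively,

$$\{a_j,b'_j\},\qquad\{b_j,b'_j\},\qquad\{b_j,a'_j\}.$$

A word $x\in\{1,2,3\}^k$ specifies one route in each cell. A *selection* of $x$ contains exactly one link from each of its routes.

Define $\theta^x$ to equal $\tau$ on the $2k$ links of $x$, $\sigma-\kappa_i\tau^2$ at $p_i$, and zero elsewhere. Here $\kappa_0=\kappa_k=1$, and $\kappa_i=2$ otherwise. Appendix C proves the following estimate.

**Lemma 3:** For every word $x$, $\omega(\theta^x)\ge\sigma-2k\tau^4$.

For a selection $S$ of $x$ and its complementary selection $S'$, direct expansion gives

$$G_S+G_{S'}=2\big(\sigma I-K(\theta^x)\big).$$

Let $\psi_x$ be a unit top eigenvector of $K(\theta^x)$. By Lemma 3, (12) and $G_{S'}\succeq0$,

$$\psi_x^\dagger G_S\psi_x\le2(2k\tau^4+\eta\sigma)\le8k\tau^4.$$

Moreover, $\sum_iE_i=2I+(k-1)D\succeq2I$, so $\max_i\|\psi_x\|_i^2\ge1/k$. Rescale $\psi_x$ to make this maximum equal to 1. Using (15) for the second assertion, we obtain

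$$\|\psi_x\|_S\le\delta\ \text{ for every selection }S\text{ of }x,\qquad 1-2k\delta\le\|\psi_x\|_i\le1. \tag{16}$$

*3) An information bound:* The next lemma is a standard consequence of Holevo's bound, of the kind used in [18], [19]. Its proof is in Appendix D.

**Lemma 4:** Let $u_x\in\mathbb C^n$, $x\in\{0,1\}^k$, have norm at most 1. For a prefix $z$ of length $j$, let $V_z$ have columns $2^{-(k-j)/2}u_{zw}$, $w\in\{0,1\}^{k-j}$. Then

$$\sum_{j=1}^k\ \mathbb E_{z\in\{0,1\}^{j-1}}\ \min_{U\text{ unitary}}\|V_{z1}U-V_{z0}\|_F^2\le2\log(n+1),$$

where the prefixes are uniformly distributed.

Assign to each cell a *type* $\Gamma_j$, equal to $\{1,2\}$ or $\{2,3\}$. The two routes of a type share a link $c_j$, which is $b'_j$ or $b_j$, respectively.

Fix $j$ and the types of all other cells. For $m=1,2,3$, let $\Psi_m$ have columns $2^{-(k-1)/2}\psi_x$, where $x_j=m$ and $x_l\in\Gamma_l$ for $l\ne j$. The columns are indexed by $(x_l)_{l\ne j}$. Define

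$$\alpha_j=\min_U\|\Psi_3U-\Psi_2\|_0,\qquad \beta_j=\min_{U'}\|\Psi_1U'-\Psi_2\|_k.$$

Here the unitary $U$ mixes only columns with the same prefix $(x_l)_{l<j}$. The unitary $U'$ mixes only columns with the same suffix $(x_l)_{l>j}$. Neither $\alpha_j$ nor $\beta_j$ depends on $\Gamma_j$.

Apply Lemma 4 to the vectors $E_0^{1/2}\psi_x$, $x\in\prod_l\Gamma_l$. Its $j$th summand is $\alpha_j^2$ when $\Gamma_j=\{2,3\}$. Apply it also to $E_k^{1/2}\psi_x$, reading the words backwards. The summand for cell $j$ is then $\beta_j^2$ when $\Gamma_j=\{1,2\}$. Averaging over independent uniform types gives

$$\frac12\sum_{j=1}^k\mathbb E\big(\alpha_j^2+\beta_j^2\big)\le4\log(n+1). \tag{17}$$

*4) The contribution of one cell:* We show that $\alpha_j^2+\beta_j^2\ge1/8$ for all types. Choose minimizing unitaries $U,U'$, and put

$$S=\{c_l:l\ne j\},\qquad \Phi=\Psi_3U-\Psi_2,\qquad \alpha=\alpha_j+4k\delta,\qquad \beta=\beta_j+4k\delta.$$

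Let $\Phi_z$ be the block of $\Phi$ with prefix $z$, multiplied by $2^{(j-1)/2}$. Consider a set consisting of one link of route $z_l$ for each $l<j$, the link $b_j$, and the links $c_l$ for $l>j$. It is a selection of every word that contributes to $\Phi_z$. By (16), the corresponding seminorm of $\Phi_z$ is at most $2\delta$.

Applying (15) to cells $1,\dots,j-1$ gives $\|\Phi_z\|_{j-1}\le\|\Phi_z\|_0+4(k-1)\delta$. Taking the root mean square over $z$ yields $\|\Phi\|_{j-1}\le\alpha-4\delta$. Since $\|\Phi\|_{S+b_j}\le2\delta$, two applications of (14) give

$$\|\Phi\|_S\le\alpha-2\delta,\qquad \|\Phi\|_{S+a_j}\le2\alpha-6\delta.$$

Now consider

$$\Xi=\Psi_1U'-\Psi_2+\Psi_3U=\Psi_1U'+\Phi.$$

By (16) and (14), $\|\Psi_1\|_{S+a_j}\le\delta$ and $\|\Psi_1\|_S\ge1-2k\delta-\delta$. Hence

$$\|\Xi\|_{S+a_j}\le2\alpha,\qquad \|\Xi\|_S\ge1-2k\delta-\alpha.$$

The same argument from port $k$, with routes 1 and 3 exchanged, gives

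$$\|\Xi\|_{S+a'_j}\le2\beta,\qquad \|\Xi\|_S\ge1-2k\delta-\beta.$$

The set $S+a_j+a'_j$ is admissible, so

$$G_{S+a_j}+G_{S+a'_j}-G_S=G_{S+a_j+a'_j}\succeq0.$$

With $\gamma=(\alpha^2+\beta^2)^{1/2}$, this implies $\|\Xi\|_S\le2\gamma$. Since $\min(\alpha,\beta)\le\gamma/\sqrt2$, we obtain $1-2k\delta\le(2+1/\sqrt2)\gamma$. Using $k\delta=1/500$,

$$\big(\alpha_j^2+\beta_j^2\big)^{1/2}\ge\gamma-4\sqrt2\,k\delta>0.356>8^{-1/2}.$$

Substitution in (17) gives $k/16\le4\log(n+1)$, as required. The last assertion of the theorem follows with $k=\lfloor(M-1)/5\rfloor$. ∎

### B. A construction for fixed accuracy

An exponential lower bound requires the error to decrease with $M$, as the next theorem shows.

**Theorem 5:** For every integer $L\ge4$, there is a matrix satisfying (S1), (S2) and (12) with

$$\eta=\frac{2\pi^2}{(L+1)^2},\qquad n\le2(M+1)N_2(L).$$

Here $N_2(L)$ is counted in a chain with at least $L$ couplings. Thus relative error $\eta$ is achievable in dimension $M\,2^{O(\eta^{-1/2})}$.

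*Proof:* For a path $P$, take the subtree consisting of $P$ and its descendants ending before $e(P)+L$. It has at most $N_2(L)$ vertices. As a weighted tree it depends only on $(e(P),f(P))$, and there are at most $2(M+1)$ such pairs. Let $A(\theta)$ be the direct sum of the antisymmetric matrices of these subtrees, one for each pair. Each subtree gives a principal submatrix of $J$, so $\|A(\theta)\|\le\omega(\theta)$.

For the other inequality we use a standard localization argument. We may assume $\theta\ge0$. Let $\xi\ge0$ be a unit top eigenvector of $J(\theta)$. Let $w(m)$ be proportional to $\sin(\pi m/(L+1))$ for $1\le m\le L$ and zero otherwise, with $\sum_mw(m)^2=1$.

Then $\sum_mw(m)w(m+1)=\cos(\pi/(L+1))$, so a unit shift moves $w$ by at most $\pi/(L+1)$ in norm. Consequently, $\sum_mw(m)w(m+l)\ge1-\eta$ for $l=1,2$. The vectors $\xi^m_P=w(e(P)-m)\xi_P$, $m\in\mathbb Z$, therefore satisfy

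$$\sum_m\|\xi^m\|^2=1,\qquad \sum_m\langle\xi^m,J\xi^m\rangle\ge(1-\eta)\omega(\theta).$$

Every connected component of the support of $\xi^m$ lies in a copy of one of the chosen subtrees. Hence $\langle\xi^m,J\xi^m\rangle\le\|A(\theta)\|\,\|\xi^m\|^2$. Summing over $m$ proves (12). ∎

## VI. CONCLUSION

We have shown that SPT cannot be strengthened to retain both antisymmetry and linear parameter dependence at polynomial cost. For a chain with three-site interactions, the minimal subsystem has $O(M)$ states, while the smallest exact model with both properties and constant unit input and output vectors has $\Theta(\mu^M)$ states. Matching only the highest frequency by the spectral radius already requires exponential dimension at inverse-polynomial accuracy.

Several questions remain. Our bounds do not cover models with spurious faster modes if those models either approximate the time trace or use unnormalized input and output vectors. The accuracy exponents $1/7$ and $1/2$ in Theorems 4 and 5 also leave a gap. Finally, it would be useful to characterize the Hamiltonians that admit small structure preserving models.

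## APPENDIX A: PROOF OF LEMMA 1

For $P=(0,j_1,\dots,j_m)$, put

$$c_P=\theta_{j_1}\cdots\theta_{j_m}Q_{e(P)+r+1},\qquad O_P=h_{j_m}\cdots h_{j_1}h_0.$$

By (4), the vector $(I-J)c$ equals $Q_1$ at the root and zero elsewhere. This proves the second equality in (5).

Let $\mathcal K=[H,\cdot\,]$. Then $\mathcal KO_P$ is the sum of $\theta_jh_jO_P$ over the indices $j\ge1$ with an odd number of neighbors in $P$. There are three cases.

1. If $j\in P$, the number is odd only for $j=e(P)$. The term is $\theta_jO_{P^-}$.
2. If $j>e(P)$, only the last two entries of $P$ can be neighbors of $j$. The number is odd exactly when $Pj$ is a child. The term is $\theta_jO_{Pj}$.
3. Otherwise $j$ lies between two consecutive entries and is a neighbor of both. It can have at most one further neighbor on each side. An odd number therefore means exactly three consecutive entries $a<l<b$.

In the third case, replacing $l$ by $j$ gives another path $P'$, in which the neighbors of $l$ are exactly $a,j,b$. This pairs $(P,j)$ with $(P',l)$, and $c_P\theta_j=c_{P'}\theta_l$. Write $O_P=Wh_bh_lO'$ and $O_{P'}=Wh_bh_jO'$, where $W$ commutes with $h_j$ and $h_l$. Then

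$$h_jO_P+h_lO_{P'}=-Wh_b(h_jh_l+h_lh_j)O'=0.$$

Thus all terms of the third kind cancel in $\mathcal K\sum_Pc_PO_P$, and the remaining terms act as $J$. It follows that

$$(I-\mathcal K)\sum_Pc_PO_P=Q_1h_0.$$

In the normalized trace inner product, every $O_P$ with $P\neq(0)$ is orthogonal to $h_0$. Hence $\langle h_0,(I-\mathcal K)^{-1}h_0\rangle=Q_{r+1}/Q_1$. Finally, $y(t)=\langle h_0,e^{-\mathrm i\mathcal Kt}h_0\rangle$. Taking the Laplace transform and using the evenness of $F$ proves the lemma. ∎

## APPENDIX B: PROOF OF LEMMA 2

By homogeneity, it suffices to show that $\omega(\theta)<1$ when every group has norm less than 1.

For a single group, downward induction in (3) gives

$$1\ge Q_j\ge1-\sum_{l\ge j}\theta_l^2>0.$$

Different groups contain no neighbors, so the subset formula for $Q_j$ factors over the groups. Thus $Q_j(\theta)>0$ for every $j$.

Eliminate the vertices of $I-J(\theta)$ from the leaves to the root. The pivots satisfy $\pi_P=1-\sum_j\theta_j^2/\pi_{Pj}$, where the sum runs over the children. By (4) and induction,

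$$\pi_P=Q_{f(P)}/Q_{e(P)+3}>0.$$

Hence $I-J(\theta)$ is positive definite. The spectrum of a tree is symmetric, so $\omega(\theta)<1$. ∎

## APPENDIX C: PROOF OF LEMMA 3

Starting at the root, append $p_0$, the two links of route $x_1$, then $p_1$, and so on up to $p_k$. Two successive unit steps can occur only at a triple $(5i,p_i,a_{i+1})$. In that case, attach $a_{i+1}$ directly to the path ending at $5i$, and leave the edge labeled $p_i$ as a side branch.

This produces a subtree with $k+1$ disjoint port edges and $k$ middle vertices. Each middle vertex is joined by edges of weight $\tau$ to two consecutive port edges.

Let $\xi$ equal 1 at both ends of every port edge, $2\tau$ at the middle vertices, and zero elsewhere. Since $\sum_i\kappa_i=2k$,

$$\xi^T\big(\sigma I-J(\theta^x)\big)\xi=2\tau^2\sum_i\kappa_i+k(4\tau^2\sigma-8\tau^2)=4k^2\tau^4.$$

As $\|\xi\|^2\ge2k$, the Rayleigh quotient gives the claim. ∎

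## APPENDIX D: PROOF OF LEMMA 4

Append one coordinate to each $u_x$ to make it a unit vector. This cannot decrease the distances in the lemma. Then $\rho_z=V_zV_z^\dagger$ is a density matrix of dimension $n+1$, and $\rho_z=(\rho_{z0}+\rho_{z1})/2$. The polar decomposition gives

$$\min_U\|V_{z1}U-V_{z0}\|_F^2=2(1-\phi_z),$$

where $\phi_z=\operatorname{Tr}\big|\rho_{z0}^{1/2}\rho_{z1}^{1/2}\big|$ is the fidelity.

There is a measurement whose outcome distributions $p_0,p_1$ on these two states satisfy $\sum_m\sqrt{p_0(m)p_1(m)}=\phi_z$ [20, Sec. 9.2.2]. The binary entropy of a probability $p$ is at most $2\sqrt{p(1-p)}$ [21]. Applied to the posterior probabilities, this shows that the outcome carries at least $1-\phi_z$ bits about a uniform choice between the two states.

Let $\mathsf S$ denote the von Neumann entropy. Holevo's bound [20, Theorem 12.1] gives

$$1-\phi_z\le\mathsf S(\rho_z)-\tfrac12\mathsf S(\rho_{z0})-\tfrac12\mathsf S(\rho_{z1}).$$

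Average over prefixes and sum over their lengths. The right side telescopes to at most $\mathsf S(\rho_\emptyset)\le\log(n+1)$. ∎
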